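# On Empirical Risks, Fat Shattering and Oracle Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Srebro & Sridharan (2012) bounded the oracle complexity of Lipschitz convex optimization from below by the fat-shattering dimension of a linear class. Their motivating objectives were the empirical risks of that class. We ask whether the bound holds for empirical risks themselves, and find that it does not. Over any convex class of bounded linear predictors, learnable or not, an empirical risk with a convex Lipschitz loss can be minimized to accuracy $\beta$ with $\mathrm{poly}(1/\beta)$ black-box subgradient queries. The worst-case number of rounds of queries is $\Theta(\beta^{-2})$. For predictors with an intercept, the worst-case total number of queries is $\beta^{-2}$ up to logarithmic factors.

## 1 Introduction

Let $\mathcal W$ be a convex subset of a real topological vector space $\mathcal B$, and let $\mathcal X\subset\mathcal B^\star$ be centrally symmetric. Training a linear predictor means finding a $\beta$ sub-optimal solution of

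$$\min_{w\in\mathcal W}\ \frac1n\sum_{i=1}^n\ell(\langle w,x_i\rangle,y_i),\qquad x_i\in\mathcal X,$$

where $\ell$ is convex and 1-Lipschitz in its first argument. Srebro & Sridharan (2012) observed that for convex $\mathcal X$ these objectives lie in the class $\mathcal F_{\rm Lip}(\mathcal W,\mathcal X)$ of convex functions with subgradients in $\mathcal X$. In the oracle model of Nemirovski & Yudin (1978) they proved, for every symmetric $\mathcal X$,

$$m(\beta,\mathcal F_{\rm Lip}(\mathcal W,\mathcal X))\ \ge\ \mathrm{fat}_{2\beta}(\mathrm{lin}(\mathcal W,\mathcal X)).\tag{1}$$

Here $m$ is the oracle complexity, and the right side is the fat-shattering dimension of the predictors $x\mapsto\langle w,x\rangle$. The hard function behind (1), however, is a maximum of affine functions, whereas an empirical risk is an average. So is a class that is hard to learn also hard to train, for an algorithm that sees the training objective only as a black box?

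Known upper bounds do not settle this. Guarantees for all of $\mathcal F_{\rm Lip}$ cannot go below (1). These include mirror descent (Srebro *et al.*, 2011) and the recent sequential fat-shattering bounds of Bullins *et al.* (2026). Nonsmooth Frank–Wolfe methods (Lan, 2013; Thekumparampil *et al.*, 2020) pay for a Euclidean diameter and Lipschitz constant, whose product can grow with the dimension. Adaptive preconditioning (Duchi *et al.*, 2011) avoids this for special sets such as boxes. With access to the data, one can smooth each loss (Nesterov, 2005) and take $O(\beta^{-2})$ greedy steps (Shalev-Shwartz *et al.*, 2010). But the smoothed gradient depends on kinks away from the query point, so no local oracle supplies it.

Our main result is that a black box suffices, whatever the geometry. We assume only that predictions lie in $[-1,1]$.

- For every $(\mathcal W,\mathcal X)$, a deterministic algorithm needs only $O(\beta^{-2})$ rounds of $O(\beta^{-2}\log(1/\beta))$ subgradient queries.
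- If the predictors have an intercept, $O(\beta^{-2}\log^5(1/\beta))$ queries suffice in total.
- In the worst case $\Omega(\beta^{-2})$ rounds are necessary, even with an intercept, randomization and any local oracle.

Section 2 sets up the problem and reduces it to one dimension. Section 3 proves the general upper bound, and Subsection 3.1 the bound with an intercept. Section 4 proves the lower bound. Section 5 treats losses of $p$ predictions, for which the complexity is polynomial in $p/\beta$.

## 2 Oracle-Based Empirical Risk Minimization

Throughout, $0<\beta\le1/2$ and $|\langle w,x\rangle|\le1$ for all $w\in\mathcal W$ and $x\in\mathcal X$. Constants in $O(\cdot)$ are absolute.

**Definition 1.** The class $\mathcal F_{\rm ERM}(\mathcal W,\mathcal X)$ consists of the functions $f(w)=\frac1n\sum_{i=1}^n\varphi_i(\langle w,x_i\rangle)$ on $\mathcal B$, where $n$ is arbitrary, $x_i\in\mathcal X$, and each $\varphi_i:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz.

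**Definition 2.** An oracle is *local* if it gives the same answer at $w$ for any two objectives that agree in a neighborhood of $w$. The *oracle complexity* $m(\beta,\mathcal F)$ is the least number of queries with which some deterministic algorithm, using some local oracle, finds for every $f\in\mathcal F$ a point $w$ with $f(w)-\inf_{\mathcal W}f\le\beta$. Queries and output must lie in $\mathcal W$. A *round* is a batch of queries all chosen before any of them is answered.

Our upper bounds use only an oracle returning an arbitrary subgradient

$$g(w)\in\partial f(w)=\frac1n\sum_i\partial\varphi_i(\langle w,x_i\rangle)\,x_i .$$

Any fixed rule for choosing from this set is local. For randomized algorithms we take the rule to be measurable.

### 2.1 Classes of Predictors

**Definition 3.** For $0<\kappa\le1$, the pair $(\mathcal W,\mathcal X)$ has a *$\kappa$-intercept* if there is $\mathbf e$ with $\pm\mathbf e\in\mathcal W$ and $|\langle\mathbf e,x\rangle|\ge\kappa$ for all $x\in\mathcal X$.

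**Example 1** (function classes). Let $\mathcal W$ be any convex class of $[-1,1]$-valued functions, and let $\mathcal X$ be the signed point evaluations. If $\mathcal W$ contains the constants $\pm1$, there is a 1-intercept. The fat-shattering dimension may be infinite.

**Example 2** (binary features). Let $\mathcal W$ be the unit $\ell_1$ ball in $\mathbb R^d$ and $\mathcal X=\{\pm1\}^d$. Any coordinate vector is a 1-intercept. The right side of (1) is at least $\lfloor\log_2d\rfloor$.

**Example 3** (operator norm). Let $\mathcal W$ be the symmetric $d\times d$ matrices of operator norm at most one. Let $\mathcal X$ be the positive semidefinite matrices of trace one, together with their negatives. The identity is a 1-intercept. The right side of (1) is at least $d$.

### 2.2 Reduction to One Dimension

Write $\mathrm{Sgn}(a)$ for the subdifferential of $|\cdot|$ at $a$.

**Lemma 1.** *For each $f\in\mathcal F_{\rm ERM}$ there is a random residual $R(w)=\langle w,x\rangle-y$, with $x\in\mathcal X$ and $|y|\le2$, such that $f-\mathbb E|R|$ is constant on $\mathcal W$. Every subgradient at $q\in\mathcal W$ has the form $\mathbb E[sx]$ with $s\in\mathrm{Sgn}(R(q))$.*

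*Proof.* Let $\nu_i$ be the probability measure on $[-2,2]$ with $\nu_i([-2,z])=(1+\varphi_i'(z+))/2$ for $-2\le z<2$. On $(-2,2)$, the functions $\varphi_i$ and $z\mapsto\int|z-y|\,d\nu_i(y)$ have the same right derivative. So they differ by a constant and have the same subdifferentials. Draw $i$ uniformly, put $x=x_i$, and draw $y$ from $\nu_i$. □

We call a value of $(i,y)$ an *outcome*. All our algorithms have the following form, which comes from the game-theoretic view of Frank–Wolfe methods (Abernethy & Wang, 2017).

> **for** $t=1$ **to** $T$
> &emsp;Make a round of queries, and form a linear combination $G_t$ of the subgradients seen so far.
> &emsp;Pick $v_t\in\mathcal W$ minimizing $\langle\,\cdot\,,G_1+\dots+G_t\rangle$ to within $1/T$.
> **end for**
> Output $\bar v=\frac1T\sum_{t=1}^Tv_t$.

By Lemma 1, $G_t=\mathbb E[\hat s_tx]$, where $\hat s_t$ is the same linear combination of the signs of the residuals at the query points. Put $z_t=R(v_t)\in[-3,3]$.

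**Lemma 2.** *Let $A$ and $D$ be integrable functions of the outcome. Suppose that for each outcome there are $s_1,\dots,s_T\in[-1,1]$ with*

$$\Big|\sum_{t=1}^Tz_t\Big|-\sum_{t=1}^Ts_tz_t\le A,\qquad\sum_{t=1}^T|\hat s_t-s_t|\le D .$$

*Then $f(\bar v)-\inf_{\mathcal W}f\le(\mathbb EA+2\,\mathbb ED+1)/T$.*

*Proof.* Induction on $t$, as in the be-the-leader lemma of Kalai & Vempala (2005), gives

$$\sum_{j\le t}\langle v_j,G_j\rangle\le\inf_{w\in\mathcal W}\langle w,G_1+\dots+G_t\rangle+t/T.$$

Hence $\mathbb E\sum_t\hat s_t(z_t-R(w))\le1$ for each $w\in\mathcal W$. Since $|s_t|\le1$ and $|z_t-R(w)|\le2$,

$$T|R(\bar v)|-T|R(w)|\le A+\sum_ts_t(z_t-R(w))\le A+2D+\sum_t\hat s_t(z_t-R(w)).$$

Take expectations. □

Unbiased estimates $\hat s_t$ would not be enough here. The point $v_t$ is chosen after $G_t$, and in a rich class it can align with the noise. We will make the estimates accurate to about $\beta$ on average over the rounds.

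## 3 Upper Bound On Oracle Complexity

A general $\mathcal W$ offers no natural directions along which to smooth $f$, so we take them from the algorithm's own history. We query averages of the earlier points $v_j$ with the weights of the Bayesian bootstrap (Rubin, 1981). This smooths each residual at its own scale. Randomly reweighting the past is also the idea behind the dropout perturbations of van Erven *et al.* (2014).

**Theorem 1.** *For any $(\mathcal W,\mathcal X)$ and $T,k\ge1$, there is a deterministic algorithm that uses $T$ rounds of $k$ subgradient queries and has sub-optimality at most*

$$\frac{24}{\sqrt T}+12\sqrt{\frac{\log(6k)}k}$$

*on every $f\in\mathcal F_{\rm ERM}(\mathcal W,\mathcal X)$. In particular, $m(\beta,\mathcal F_{\rm ERM}(\mathcal W,\mathcal X))=O(\beta^{-4}\log(1/\beta))$.*

*Proof.* Fix $v_0\in\mathcal W$ and put $z_0=R(v_0)$. We will choose positive weights $\xi_j^{t,l}$, for $0\le j<t\le T$ and $1\le l\le k$, depending only on $T$ and $k$. The algorithm uses

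$$G_t=\frac1k\sum_{l=1}^kg\!\left(\frac{\sum_{j<t}\xi_j^{t,l}v_j}{\sum_{j<t}\xi_j^{t,l}}\right).\tag{2}$$

The residual at the $l$-th query is a positive multiple of $\sum_{j<t}\xi_j^{t,l}z_j$.

*Choice of the weights.* Let $\sigma^\pm$ be the sign function with $\sigma^\pm(0)=\pm1$. Let $\xi_0,\xi_1,\dots$ be independent exponential variables of mean one. For $z=(z_0,\dots,z_{T-1})\in\mathbb R^T$, define

$$\hat s_t^\pm(z)=\frac1k\sum_l\sigma^\pm\Big(\sum_{j<t}\xi_j^{t,l}z_j\Big),\qquad s_t^\pm(z)=\mathbb E_\xi\,\sigma^\pm\Big(\sum_{j<t}\xi_jz_j\Big).$$

Let $\Delta=\sup_z\sum_t|\hat s_t^+(z)-s_t^+(z)|$. Replacing $z$ by $-z$ shows that the minus versions have the same supremum.

Draw all the weights as independent exponentials. Symmetrization with random signs $\epsilon_{t,l}$ bounds the mean of $\Delta$ by the mean of

$$\frac2k\ \sup_{z\in\mathbb R^T,\ \eta\in\{\pm1\}^T}\ \sum_{t,l}\epsilon_{t,l}\,\eta_t\,\sigma^+\Big(\sum_{j<t}\xi_j^{t,l}z_j\Big).$$

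Homogeneous halfspaces in $\mathbb R^T$ have VC dimension $T$. By Sauer's lemma, the supremum is over at most $2^T(ek)^T\le(6k)^T$ vectors, each of Euclidean norm $\sqrt{Tk}$. Massart's finite class lemma then bounds the mean of $\Delta$ by $\frac2k\sqrt{Tk}\sqrt{2T\log(6k)}$. We may therefore fix weights with $\Delta\le3T\sqrt{\log(6k)/k}$.

Now fix an outcome. We have $\hat s_t\in[\hat s_t^-,\hat s_t^+]$. Let $s_t$ be the point of $[s_t^-,s_t^+]$ nearest to $\hat s_t$. Then we can take $D=2\Delta$ in Lemma 2.

*Bound on $A$.* Keep the numbers $z_j$ fixed, and put $Y_t=\sum_{j\le t}\xi_jz_j$ and $V_t=\sum_{j\le t}z_j^2$. The function $H(a)=\mathbb E_\xi|Y_{t-1}+a|$ is convex and 1-Lipschitz, and $s_t\in\partial H(0)$.

A log-concave density on $\mathbb R$ with variance $V$ is bounded by $V^{-1/2}$ (Lovász & Vempala, 2007, Lemma 5.5). If $V_{t-1}>0$, then $Y_{t-1}$ has such a density with $V=V_{t-1}$, so $H''\le2/\sqrt{V_{t-1}}$. In all cases,

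$$H(a)-H(0)-s_ta\le\min\big\{2|a|,\ a^2/\sqrt{V_{t-1}}\big\},$$

where the second term is omitted if $V_{t-1}=0$. Substitute $a=\xi_tz_t$, and use $\mathbb E\xi_t=1$ and $\mathbb E\xi_t^2=2$. For $z_t\ne0$ this gives

$$\mathbb E_\xi|Y_t|-\mathbb E_\xi|Y_{t-1}|-s_tz_t\le\frac{2z_t^2}{\max\{|z_t|,\sqrt{V_{t-1}}\}}\le\frac{2\sqrt2\,z_t^2}{\sqrt{V_t}}\le4\sqrt2\,\big(\sqrt{V_t}-\sqrt{V_{t-1}}\big).$$

For $z_t=0$ both ends vanish. The right sides sum to at most $12\sqrt{2T}\le17\sqrt T$. Also $\mathbb E_\xi|Y_0|\le3$, and Jensen's inequality gives $\mathbb E_\xi|Y_T|\ge|\sum_{t=1}^Tz_t|-3$. So we can take $A=17\sqrt T+6$, and Lemma 2 finishes the proof. □

Randomization reduces the number of queries per round. The following is proved in the appendix.

**Proposition 1.** *For any $(\mathcal W,\mathcal X)$, a randomized algorithm reaches expected sub-optimality $\beta$ on $\mathcal F_{\rm ERM}(\mathcal W,\mathcal X)$ with $O(\beta^{-3}\log^2(1/\beta))$ subgradient queries.*

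### 3.1 Predictors With An Intercept

Shifting the intercept smooths all residuals at once. An accurate smoothed gradient then costs about $1/\beta$ queries, which leads to a total of $\beta^{-3}$. To reach $\beta^{-2}$, we must keep this accuracy while spending only polylogarithmically many queries in an average round.

We update the gradient by differences along a binary tree, a device used for stochastic Frank–Wolfe by Asi *et al.* (2021). This alone does not help, because subgradients can jump over arbitrarily short steps. The additional idea is to *magnify* each short step, measure a few long differences coarsely, and interpolate back. Interpolation shrinks the measurement error by the magnification factor. Using the squares as nodes makes it stable and keeps all queries feasible.

**Lemma 3.** *Let $c_0,\dots,c_h$ be the Lagrange basis polynomials for the nodes $0^2,1^2,\dots,h^2$. For $\theta\in[0,1]$ we have $\sum_{i=1}^h|c_i(\theta)|\le4\theta$. Moreover, every $H\in C^{h+1}(\mathbb R)$ satisfies*

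$$\Big|H(\theta)-H(0)-\sum_{i=1}^hc_i(\theta)\big(H(i^2)-H(0)\big)\Big|\le h!\,\|H^{(h+1)}\|_\infty .$$

*Proof.* For $i\ge1$, with products over $0\le j\le h$,

$$\prod_{j\ne i}|\theta-j^2|\le\frac{\theta\,(h!)^2}{i^2},\qquad\prod_{j\ne i}|i^2-j^2|=\frac{(h+i)!\,(h-i)!}2\ge\frac{(h!)^2}2 .$$

Thus $|c_i(\theta)|\le2\theta/i^2$, which gives the first claim. Since $\sum_{i=0}^hc_i=1$, the left side of the second claim is the interpolation error at $\theta$. This is at most $\|H^{(h+1)}\|_\infty\prod_j|\theta-j^2|/(h+1)!$, and the product is at most $(h!)^2$. □

**Theorem 2.** *If $(\mathcal W,\mathcal X)$ has a $\kappa$-intercept, then*

$$m(\beta,\mathcal F_{\rm ERM}(\mathcal W,\mathcal X))=O\!\left(\frac{\log^5(1/\beta)}{\kappa\beta^2}\right),$$

*and a deterministic algorithm with a subgradient oracle attains this bound.*

*Proof.* Let $h$ be the least positive integer with $21h/2^h\le\beta/2$. Put

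$$L=2^h,\qquad\Lambda=6h(h+2)L/\kappa,$$

and let $T$ be the least multiple of $L$ that is at least $12\Lambda/\beta$. Then $h=O(\log(1/\beta))$, $L=O(h/\beta)$ and $T=O(h^3/(\kappa\beta^2))$.

*The smoothed sign.* Let $\tau$ be the average of $h+2$ independent uniform variables on $[-1,1]$. Fix an outcome, write $b=\langle\mathbf e,x\rangle$, and define

$$\Psi(S)=\mathbb E_\tau|S+\Lambda b\tau|,\qquad\psi(S)=\Psi'(S)=\mathbb E_\tau\,\mathrm{sign}(S+\Lambda b\tau).$$

The function $\psi$ is the sign function convolved $h+2$ times with the uniform density on $[-\delta,\delta]$, where $\delta=\Lambda|b|/(h+2)\ge6hL$. Each differentiation replaces one convolution by a difference quotient over a length $2\delta$. Hence $\psi\in C^{h+1}$ and

$$\|\psi^{(i)}\|_\infty\le(6hL)^{-i}\qquad(0\le i\le h+1).\tag{3}$$

*Measuring it.* Let $\tau_{k,l}$ be the $(l-\frac12)/k$ quantile of $\tau$. For nonnegative weights $\lambda$ on the points $v_1,v_2,\dots$ found so far, put

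$$Q_k(\lambda)=\frac1k\sum_{l=1}^kg\!\left(\frac{\Lambda\tau_{k,l}\,\mathbf e+\sum_j\lambda_jv_j}{\Lambda+\sum_j\lambda_j}\right),\qquad S(\lambda)=-\Lambda y+\sum_j\lambda_jz_j .$$

These $k$ query points lie in $\mathcal W$. Their residuals are positive multiples of $S(\lambda)+\Lambda b\tau_{k,l}$. The empirical distribution function of the $\tau_{k,l}$ is uniformly within $1/(2k)$ of the continuous distribution function of $\tau$. So, however ties are broken,

$$Q_k(\lambda)=\mathbb E[\hat\psi\,x]\quad\text{with}\quad|\hat\psi-\psi(S(\lambda))|\le1/k\ \text{ for every outcome.}\tag{4}$$

*The algorithm.* Let $\mathbf 1_t$ put weight one on each of $v_1,\dots,v_t$, and write $S_t=S(\mathbf 1_t)$. For $t=0,\dots,T-1$, compute $G_{t+1}$ as follows.

> **if** $L$ divides $t$, set $G_{t+1}=Q_L(\mathbf 1_t)$.
> **else** let $k$ be the largest power of two dividing $t$, put $a=t-k$ and $\theta=k/L$, and set
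> $$G_{t+1}=G_{a+1}+\sum_{i=1}^hc_i(\theta)\Big[Q_k\Big(\mathbf 1_a+\frac{i^2}\theta(\mathbf 1_t-\mathbf 1_a)\Big)-Q_k(\mathbf 1_a)\Big].$$

The first case costs $T$ queries in total. In the second case, each of the $h$ possible values of $k$ occurs $T/(2k)$ times, at a cost of $(h+1)k$ each time. The total is $T(1+h(h+1)/2)=O(h^5/(\kappa\beta^2))$.

*Bound on $D$.* We apply Lemma 2 with $s_{t+1}=\psi(S_t)$. In the first case, (4) gives $|\hat s_{t+1}-s_{t+1}|\le1/L$. In the second case, consider

$$H(\zeta)=\psi\big(S_a+\zeta(S_t-S_a)/\theta\big),$$

so that $s_{t+1}-s_{a+1}=H(\theta)-H(0)$. Since $|S_t-S_a|/\theta\le3L$, inequality (3) gives

$$h!\,\|H^{(h+1)}\|_\infty\le h!\,(2h)^{-h-1}\le1/L.$$

By (4), the $i$-th bracket measures $H(i^2)-H(0)$ to within $2/k$. Lemma 3 now yields

$$|\hat s_{t+1}-s_{t+1}|\le|\hat s_{a+1}-s_{a+1}|+4\theta\cdot\frac2k+\frac1L=|\hat s_{a+1}-s_{a+1}|+\frac9L .$$

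Passing from $t$ to $a$ clears the lowest nonzero binary digit, so we reach a multiple of $L$ within $h$ steps. Every error is therefore at most $10h/L$, and we can take $D=10hT/L$.

*Bound on $A$.* By (3) and $|z_t|\le3$,

$$\Psi(S_t)\le\Psi(S_{t-1})+s_tz_t+1/L.$$

Also $\Psi(S_0)\le3\Lambda$, and $|\sum_tz_t|=|S_T-S_0|\le\Psi(S_T)+2\Lambda$. So we can take $A=5\Lambda+T/L$.

By Lemma 2, the sub-optimality is at most $6\Lambda/T+21h/L\le\beta$. □

## 4 Lower Bound On Oracle Complexity

An accurate predictor for the absolute loss may need $\beta^{-2}$ features (see Shalev-Shwartz *et al.*, 2010). This alone is not an oracle lower bound, since one answer can reveal many features. In particular, a query at a kink reveals an entire data point. We therefore hide both the features and the kinks, so that a round uncovers only one more level of each. The round-by-round argument follows Nemirovski (1994).

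**Theorem 3.** *For all integers $T,N\ge1$ there is a dimension $d$, with $\log d=O(T^2(T+\log N))$, for which the following holds in Example 2. Take any local oracle and any randomized algorithm that makes $T-1$ rounds of $N$ queries. Then there is an empirical risk with the absolute loss on which the sub-optimality exceeds $1/(5\sqrt T)$ with probability at least $9/10$.*

*Proof.* Put

$$\lambda=\frac1{400N4^T},\qquad M=20NT\lambda^{-T-1},\qquad K=100T,\qquad d=KM^T.$$

We construct a finitely supported distribution of instances. It suffices to bound the success probability of each deterministic algorithm under it. We count the output as a query in round $T$.

*The instance.* Let $U_0=[d]$. For $1\le t\le T$, let $U_t$ be a uniformly random subset of $U_{t-1}$ of size $|U_{t-1}|/M$. Partition $[d]$ into the blocks $C_j=U_{j-1}\setminus U_j$ for $j\le T$ and the singletons $C_{T+1},\dots,C_{T+K}$ of $U_T$. Write $\mu_j(w)=\sum_{i\in C_j}w_i$. Independently, draw $\omega_1,\dots,\omega_T$ uniformly from $\{\lambda,2\lambda,\dots,1\}$.

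The sample has one point for each $(\epsilon,\sigma)\in\{\pm1\}^{T+K}\times\{\pm1\}^T$. Its feature vector equals $\epsilon_j$ on $C_j$, and its label is $\sum_{j\le T}\sigma_j\omega_j\lambda^j$. Add equally many copies of the all-ones vector with label 1. The empirical risk satisfies

$$2f(w)=\mathbb E_{\epsilon,\sigma}\Big|\sum_{j\le T+K}\epsilon_j\mu_j(w)-\sum_{j\le T}\sigma_j\omega_j\lambda^j\Big|+\Big|1-\sum_iw_i\Big|.$$

Let $f_t$ be obtained by replacing the expression inside the first absolute value by

$$Z_t(w)=\sum_{j\le t}\big(\epsilon_j\mu_j(w)-\sigma_j\omega_j\lambda^j\big).$$

It depends only on $\mathcal H_t=(U_j,\omega_j)_{j\le t}$.

*What a query reveals.* Call $w$ *$t$-good* if

$$\sum_{i\in U_t}|w_i|\le\lambda^{t+1}\qquad\text{and}\qquad|Z_t(w)|>3\lambda^{t+1}\ \text{ for all signs.}$$

This property depends only on $w$ and $\mathcal H_t$. At a $t$-good point, the terms omitted from $Z_t$ total at most $3\lambda^{t+1}$ in absolute value. So throughout some neighborhood they do not change the sign of $Z_t$. Under $\mathbb E_{\epsilon,\sigma}$ they are centered and independent of $Z_t$. Hence $f=f_t$ in that neighborhood.

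Let $E_t$ be the event that, for each $j\le t$, all queries of round $j$ are $j$-good. We claim that $E_t$ is determined by $\mathcal H_t$, and that on $E_t$ so are the answers of the first $t$ rounds. Indeed, by induction, two instances in $E_{t-1}$ with the same $\mathcal H_t$ receive the same queries in round $t$. These are good for both instances or for neither. If they are good, both instances agree with $f_t$ near them, and locality gives equal answers.

Condition on a value of $\mathcal H_{t-1}$ in $E_{t-1}$. This fixes the queries of round $t$. Each has $\|w\|_1\le1$, so by Markov's inequality it violates the first condition with probability at most $1/(M\lambda^{t+1})$. Given also $U_t$ and one of the $4^t$ sign patterns, at most seven values of $\omega_t$ violate the second condition. Therefore

$$\mathbb P(E_T^c)\le N\sum_{t=1}^T\Big(\frac1{M\lambda^{t+1}}+7\lambda4^t\Big)\le\frac1{20}+\frac{28}{1200}<\frac1{10}.$$

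*The gap.* On $E_T$ the output $w$ is $T$-good. Put $a=\sum_{j\le T}\mu_j(w)$. Apply Jensen's inequality in $\sigma$, then Khintchine's inequality $\mathbb E|\sum_j\epsilon_j\mu_j|\ge\|\mu\|_2/\sqrt3$, then Cauchy–Schwarz. This gives

$$2f(w)=2f_T(w)\ge\frac{|a|}{\sqrt{3T}}+|1-a|-\lambda\ge\frac1{\sqrt{3T}}-\lambda .$$

The uniform distribution $w^*$ on $U_T$ has $2f(w^*)\le K^{-1/2}+2\lambda$. Hence

$$f(w)-f(w^*)\ge\frac12\Big(\frac1{\sqrt{3T}}-\frac1{10\sqrt T}-3\lambda\Big)>\frac1{5\sqrt T}.\qquad\square$$

Taking $T=\lfloor1/(25\beta^2)\rfloor$ and combining with Theorems 1 and 2 gives the worst case over geometries.

**Corollary 4.** *There is an absolute constant $C$ such that the following hold.*

1. *With the supremum over all pairs that have a 1-intercept,*
$$\Big\lfloor\frac1{25\beta^2}\Big\rfloor\ \le\ \sup_{\mathcal W,\mathcal X}\ m(\beta,\mathcal F_{\rm ERM}(\mathcal W,\mathcal X))\ \le\ \frac{C\log^5(1/\beta)}{\beta^2}.$$
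2. *Allow any finite number $N(\beta)\ge C\beta^{-2}\log(1/\beta)$ of queries per round. As $\beta\to0$, the worst-case number of rounds over all pairs $(\mathcal W,\mathcal X)$ is $\Theta(\beta^{-2})$.*

## 5 Learning With Several Outputs

Let $\mathcal F_p(\mathcal W,\mathcal X)$ consist of the averages

$$f(w)=\frac1n\sum_{i=1}^n\varphi_i\big(\langle w,x_{i1}\rangle,\dots,\langle w,x_{ip}\rangle\big),\qquad x_{ij}\in\mathcal X,$$

where each $\varphi_i$ is convex and 1-Lipschitz in the maximum norm. Up to scaling, this covers multiclass hinge losses.

These classes lead from $\mathcal F_{\rm ERM}=\mathcal F_1$ to the hard instances behind (1), since a maximum of $p$ affine functions with slopes in $\mathcal X$ belongs to $\mathcal F_p$. The argument of Srebro & Sridharan (2012) thus gives $m(\beta,\mathcal F_p)\ge\min\{p,\mathrm{fat}_{2\beta}\}$. The next theorem, proved in the appendix, shows that for randomized algorithms $p$ and $\beta$ alone bound the complexity.

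**Theorem 5.** *For any $(\mathcal W,\mathcal X)$, a randomized algorithm reaches expected sub-optimality $\beta$ on $\mathcal F_p(\mathcal W,\mathcal X)$ with $O(p^2\beta^{-4}\log(p/\beta))$ subgradient queries.*

## 6 Discussion

Srebro & Sridharan (2012) showed that efficient optimization of all of $\mathcal F_{\rm Lip}$ implies learnability. Efficient optimization of empirical risks carries no such information, because it is possible for every bounded convex class. The algorithms above need no norm, no regularizer and no function values. Apart from a starting point or an intercept, they access $\mathcal W$ only through linear minimization.

We have determined the worst-case number of rounds in general, and the exponent of the number of queries when there is an intercept. Without an intercept the latter remains open. It lies in $[2,4]$ for deterministic algorithms and in $[2,3]$ for randomized ones. We also do not know whether a deterministic algorithm can achieve a polynomial dependence on $p$ in Theorem 5.

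## Appendix

*Proof of Proposition 1.* Draw a random sign $\epsilon_j$ after $v_j$ is chosen. Use (2) with $\xi_j^{t,l}=1+\tau_l\epsilon_j$, where $\tau_l=(2l-1)/k-1$.

Fix an outcome. Put $S_t=\sum_{j=0}^tz_j$ and $u_t=\sum_{j=0}^t\epsilon_jz_j$. Let $\Phi(S,u)=\mathbb E_\tau|S+\tau u|$, with $\tau$ uniform on $[-1,1]$. Take $s_t=\partial_S\Phi(S_{t-1},u_{t-1})$ if $u_{t-1}\ne0$, and $s_t=\hat s_t$ otherwise. As in (4), we can take $D=T/k$.

We have $\Phi=(S^2+u^2)/(2|u|)$ for $|S|<|u|$, and $\Phi=|S|$ otherwise. So $\Phi$ is $C^1$ on $\{u\ne0\}$, with piecewise second partial derivatives bounded by $1/|u|$. Write $(S,u,z)=(S_{t-1},u_{t-1},z_t)$. Use Taylor's theorem when $|z|\le|u|/2$, and the Lipschitz property otherwise. This gives

$$\mathbb E_\epsilon\Phi(S+z,u+\epsilon z)-\Phi(S,u)-s_tz\le\frac{8z^2}{|u|+|z|},$$

with $0/0=0$. Define $H$ by $H(0)=H'(0)=0$ and $H''(u)=1/(T^{-1}+|u|)$. Then

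$$\mathbb E_\epsilon H(u+\epsilon z)-H(u)\ge\frac{z^2}{2(T^{-1}+|u|+|z|)}.$$

Treating $|z|<1/T$ separately, we obtain

$$\frac{z^2}{|u|+|z|}\le\frac1T+4\big(\mathbb E_\epsilon H(u+\epsilon z)-H(u)\big).$$

These bounds telescope in expectation over the signs. We have $0\le H(u)\le|u|\log(1+T|u|)$, and $u_t$ is a martingale with increments at most 3. So $H(u_T)$ has mean $O(\sqrt T\log T)$.

Since $\Phi(S,u)\ge|S|$ and $\Phi(S_0,u_0)\le3$, the quantity $A=|\sum_{t\ge1}z_t|-\sum_ts_tz_t$ has mean $O(\sqrt T\log T)$. Apply Lemma 2 with $T$ of order $\beta^{-2}\log^2(1/\beta)$ and $k$ of order $1/\beta$. □

*Proof of Theorem 5.* Use (2) with fresh independent weights of density $\sin^2(\pi\xi/2)$ on $[0,2]$. This density has mean 1 and Fisher information $\pi^2$. If $\rho$ is a product of copies of it, then Cauchy–Schwarz gives

$$\int|\rho(\xi-c)-\rho(\xi)|\,d\xi\le\int|\langle c,\nabla\rho\rangle|\le\pi\|c\|_2.\tag{5}$$

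*Homogenization.* Fix a summand $\varphi=\varphi_i$, normalized so that $\varphi(0)=0$. Put

$$Z(w)=(\langle w,x_{i1}\rangle,\dots,\langle w,x_{ip}\rangle,1),\qquad z_j=Z(v_j).$$

Let $\mathcal K$ be the convex hull of the vectors $(\gamma,\varphi(a)-\langle\gamma,a\rangle)$ with $a\in[-1,1]^p$ and $\gamma\in\partial\varphi(a)$. It is compact and lies in the $\ell_1$ ball of radius 3. Its support function $\Phi$ is 3-Lipschitz in the maximum norm, and $\Phi(Z(w))$ is the value of the summand at $w\in\mathcal W$.

A subgradient $g(q)$ gives, for each summand, a vector $s\in\partial\Phi(Z(q))\subset\mathcal K$. The number $\langle v-w,g(q)\rangle$ is the average over the summands of $\langle s,Z(v)-Z(w)\rangle$. Let $\hat s_t$ be the mean of the $k$ such vectors in round $t$, and let $s_t\in\mathcal K$ be its conditional expectation given the earlier rounds. Then $\|\hat s_t-s_t\|_1$ has mean at most $3\sqrt{(p+1)/k}$.

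*One step.* Keep the $z_j$ fixed, and let $Y_t=\sum_{j\le t}\xi_jz_j$ with independent weights of the same density. Put $H(a)=\mathbb E_\xi\Phi(Y_{t-1}+a)$. Since $\Phi$ is positively homogeneous, $s_t\in\partial H(0)$. Define

$$V=I+\sum_{j<t}z_jz_j^\top,\qquad a=V^{-1}z_t,\qquad c_j=\langle z_j,a\rangle,\qquad u=\sum_{j<t}c_jz_j,\qquad\alpha_t^2=\langle z_t,a\rangle.$$

Then $z_t=u+a$ and $\|a\|_2^2+\|c\|_2^2=\alpha_t^2$.

Suppose $\alpha_t\le1$. Then $\|u\|_\infty\le2$, so the derivatives of $\Phi$ in direction $u$ are bounded by 6. Adding $\zeta u$ to $Y_{t-1}$ amounts to shifting the weights by $\zeta c$. By (5), the right derivative of $\zeta\mapsto H(\zeta u)$ is $6\pi\alpha_t$-Lipschitz. This function is therefore differentiable, with derivative $\langle s_t,u\rangle$ at zero. Using $\|z_t-u\|_\infty\le\alpha_t$, we get for $\zeta\ge0$

$$H(\zeta z_t)\le H(0)+\zeta\langle s_t,z_t\rangle+(3\pi\zeta^2+6\zeta)\alpha_t .$$

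If $\alpha_t>1$, the Lipschitz property gives the same inequality with error term $6\zeta$. Setting $\zeta=\xi_t$ and using $\mathbb E\xi_t^2\le2$, in both cases

$$\mathbb E_\xi\Phi(Y_t)-\mathbb E_\xi\Phi(Y_{t-1})-\langle s_t,z_t\rangle\le25\min\{1,\alpha_t\}.$$

*Summation.* Adding $z_tz_t^\top$ multiplies $\det V$ by $1+\alpha_t^2$. The standard elliptical potential argument therefore gives

$$\sum_t\min\{1,\alpha_t^2\}\le2\sum_t\log(1+\alpha_t^2)\le2(p+1)\log(T+2).$$

By Cauchy–Schwarz and Jensen's inequality,

$$\Phi\Big(\sum_{t=1}^Tz_t\Big)-\sum_{t=1}^T\langle s_t,z_t\rangle\le6+25\sqrt{2T(p+1)\log(T+2)}=:A.$$

Since $s_t\in\mathcal K$, we have $\langle s_t,Z(w)\rangle\le\Phi(Z(w))$ for $w\in\mathcal W$. Thus

$$T\,\Phi(Z(\bar v))-T\,\Phi(Z(w))\le A+2\sum_t\|\hat s_t-s_t\|_1+\sum_t\langle\hat s_t,z_t-Z(w)\rangle .$$

Averaged over the summands, the last sum is at most 1, as in Lemma 2. The expected sub-optimality is therefore $O\big(\sqrt{p\log(T+2)/T}+\sqrt{p/k}\big)$. Take $T$ of order $p\beta^{-2}\log(p/\beta)$ and $k$ of order $p\beta^{-2}$. □
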